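# Exact Global and Quadratic Convergence Rates of Greedy Newton

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Newton (GN) is Newton's method with an exact line search. For a $\mu$-strongly convex function with condition number $\kappa$ and an $M$-Lipschitz Hessian, Shea and Schmidt proved a global rate of $1-1/\kappa^2$ and a quadratic rate with constant $\sqrt\kappa\,M/(2\mu)$. We replace both bounds by exact ones. Our main result is that every GN iteration, at any distance from the solution, satisfies $\|x_{k+1}-x_*\|\le \frac{M}{2\mu}\|x_k-x_*\|^2$. The constant is optimal, and no Lipschitz gradient is needed. We also show that the worst-case global rate is exactly $\big(\frac{\kappa^2-1}{\kappa^2+1}\big)^2$. No deterministic step size rule, even one that takes long or negative steps, improves the resulting iteration count by more than a factor $1+O(1/\kappa)$. Together with a sharp bound on the greedy step size, these results settle three open problems of Shea and Schmidt.

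## 1 Introduction

Given a twice-differentiable $f:\mathbb R^n\to\mathbb R$ and a point $x_k$, the pure Newton method moves to
$$x_{k+1}^N=x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k).\tag{1}$$
This step can increase $f$, so it is usually scaled by a step size,
$$x_{k+1}=x_k-\alpha_k\nabla^2f(x_k)^{-1}\nabla f(x_k).\tag{2}$$
Shea and Schmidt [1] studied the greedy Newton (GN) method, which takes
$$\alpha_k\in\arg\min_\alpha f\big(x_k-\alpha\nabla^2f(x_k)^{-1}\nabla f(x_k)\big).\tag{3}$$
Suppose that the Hessian is $M$-Lipschitz with eigenvalues in $[\mu,L]$, and let $\kappa=L/\mu$. Their two main results for GN are
$$f(x_k)-f_*\le\Big(1-\frac1{\kappa^2}\Big)^k[f(x_0)-f_*],\qquad \|x_{k+1}-x_*\|\le\sqrt\kappa\,\frac M{2\mu}\|x_k-x_*\|^2.\tag{4}$$

Each bound is weaker than that of a simpler method. Gradient descent has $\kappa$ in place of $\kappa^2$, and the pure Newton method has no factor $\sqrt\kappa$. The two gaps have different explanations:

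- **The factor $\sqrt\kappa$ is an artifact of the analysis.** GN obeys the same error inequality as the pure Newton method. This does not follow from the fact that GN decreases $f$ at least as much as (1). Other methods with that property can have an error that grows cubically in $\|x_k-x_*\|$.
- **The dependence on $\kappa^2$ is real.** It comes from the Newton direction, and changing the step size rule does not remove it.

In detail, we show:

1. The exact worst-case global rate of GN is $\big(\frac{\kappa^2-1}{\kappa^2+1}\big)^2$ (Section 2.1).
2. For $\kappa>9$, every deterministic step size rule needs at least $\frac{(\kappa-9)^2}4\ln\frac1\epsilon$ iterations in the worst case to reach relative accuracy $\epsilon$. GN needs at most $\lceil\frac{\kappa^2}4\ln\frac1\epsilon\rceil$ (Section 2.2).
3. The factor $\sqrt\kappa$ can be deleted from (4), and the remaining constant is optimal (Section 2.3).
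4. All methods that decrease $f$ as much as (1) satisfy a sharp bound that does not involve $L$ (Section 2.4).
5. The greedy step size satisfies $|\alpha_k-1|\le\frac M{2\mu}\|x_k-x_*\|$ (Section 2.5).

These results answer Open Problems 1, 2 and 3 of [1].

The closest earlier work besides [1] is by de Klerk, Glineur and Taylor [2, 3]. The upper bound in item 1 follows from their theorem for gradient descent by a change of variables, and we claim no novelty for it. Our matching example follows the zigzag path of their noisy gradient method [2, Example 5.2]. What we add is a function whose true Newton directions produce this path. Karimireddy, Stich and Jaggi [4] prove the rate $1-1/c^2$ for $c$-stable Hessians. Hanzely, Abdukhakimov and Takáč [5] give global rates for GN under Hölder conditions in local norms. Sharp one-step results for Newton methods are known for self-concordant functions [6] and univariate functions [7]. We are not aware of items 2–5 in the literature.

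Our lower bounds use two known ideas: prescribing derivatives at the points that a method visits [8, 9], and resisting oracles [10]. Knyazev and Lashuk [11] prove a related obstruction for conjugate gradients with a variable preconditioner.

## 2 Exact Convergence Rates of Greedy Newton Methods

Throughout, $f$ is twice differentiable and strongly convex on $\mathbb R^n$,
$$\nabla^2f(x)\succeq\mu I,\qquad\mu>0,\tag{5}$$
with minimizer $x_*$ and minimum $f_*$. The global rates also assume that, for some $L>\mu$,
$$\nabla^2f(x)\preceq LI.\tag{6}$$
The quadratic rates instead assume that, for some $M>0$,
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|.\tag{7}$$
We use the Euclidean norm and its induced operator norms, and we stop a method if it reaches $x_*$. We write
$$\rho=\frac{\kappa^2-1}{\kappa^2+1},\qquad\delta_k=\frac M{2\mu}\|x_k-x_*\|.$$
Proofs are in Appendix A. The examples showing that the local bounds are sharp are in Section 3.

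### 2.1 Global Convergence of Greedy Newton

We begin with the exact rate in function values.

**Proposition 1.** *Under (5) and (6), the GN iterates satisfy*
$$f(x_k)-f_*\le\rho^{2k}[f(x_0)-f_*].$$
*So do the iterates (2) with the constant step size $2\kappa/(\kappa^2+1)$. For every $k$ and every $M>0$, the factor $\rho^{2k}$ cannot be reduced for GN, even among $C^\infty$ functions on $\mathbb R^2$ that also satisfy (7).*

Since $\ln(1/\rho^2)\ge4/\kappa^2$, GN reduces the sub-optimality by a factor $\epsilon$ within $\lceil\frac{\kappa^2}4\ln\frac1\epsilon\rceil$ iterations. This is a quarter of the count in [1]. The constant step size in the proposition is below $1$, so the freedom of GN to take longer steps does not improve its worst-case rate. This answers Open Problem 1 of [1] in the negative.

### 2.2 Global Convergence of Newton with Arbitrary Step Sizes

For gradient descent, greedy steps are far from optimal. Schedules with occasional long steps reduce the dependence on the condition number from $\kappa$ to about $\kappa^{0.79}$ [12]. Newton's method has no such acceleration.

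A *deterministic step size rule* chooses each $\alpha_k\in\mathbb R$ after a bounded number of queries. The bound can be arbitrarily large. A query returns either $(f,\nabla f,\nabla^2f)$ at any chosen point, or the exact minimizer of $f$ on any chosen line. The rule can use all earlier answers, and may be told $\mu$, $L$, $f_*$ and $x_*$.

**Proposition 2.** *Let $\kappa>9$ and $N\ge1$, and consider the inequalities*
$$f(x_k)-f_*\ge\Big(1+\frac4{(\kappa-9)^2}\Big)^{-k}[f(x_0)-f_*]>0,\qquad0\le k\le N.\tag{8}$$

*(a) For every deterministic step size rule, there are $x_0\in\mathbb R^2$ and a $C^\infty$ function satisfying (5) and (6) for which the iterates (2) satisfy (8).*

*(b) For every finite set $S\subset\mathbb R$ and every $M>0$, there are $x_0\in\mathbb R^2$ and a single $C^\infty$ function satisfying (5)–(7) for which (8) holds for all sequences of step sizes from $S$.*

Every such rule therefore needs at least $\frac{(\kappa-9)^2}4\ln\frac1\epsilon$ iterations in the worst case. GN is thus optimal as $\kappa\to\infty$, including the leading constant $1/4$, although it uses neither $\mu$ nor $L$.

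In part (b), $S$ can be the set of all floating-point numbers, and the steps can be chosen at random or with full knowledge of $f$. The proposition also shows that the gradient steps in the hybrid method of [1, Section 2.4] are essential to its $O(\kappa\ln\frac1\epsilon)$ bound.

### 2.3 Quadratic Convergence of Greedy Newton

We next give our main result.

**Theorem 3.** *Under (5) and (7), every GN iteration satisfies*
$$\|x_{k+1}-x_*\|\le\frac M{2\mu}\|x_k-x_*\|^2.$$

Equivalently, $\delta_{k+1}\le\delta_k^2$. Quadratic convergence starts as soon as
$$\|x_k-x_*\|<\frac{2\mu}M.$$
This radius is $\sqrt\kappa$ times the one in [1], and it equals the radius for the pure Newton method.

The theorem is sharp in two senses. For every $r>0$, the worst case of $\|x_1-x_*\|$ subject to $\|x_0-x_*\|\le r$ is exactly $Mr^2/(2\mu)$ (Example 1). In particular, the error can increase at any distance beyond $2\mu/M$. Also, assuming (6) does not allow a smaller constant, for any $L>\mu$ (Example 2).

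Combining the two rates gives the cost of reaching the region of fast convergence.

**Corollary 4.** *Fix $\mu$, $L$ and $M$. Let $N(\Delta)$ be the worst-case number of GN iterations needed to reach $\delta_k\le1/2$, over all functions satisfying (5)–(7) and all $x_0$ with $f(x_0)-f_*\le\Delta$. For $\Delta\ge\mu^3/(2M^2)$,*
$$N(\Delta)\le\left\lceil\frac{\ln(2M^2\Delta/\mu^3)}{2\ln(1/\rho)}\right\rceil,$$
*and the ratio of the two sides tends to $1$ as $\Delta\to\infty$. After $j$ further iterations, $\delta_{k+j}\le2^{-2^j}$.*

### 2.4 Local Convergence of "As Fast as Newton" Methods

The second bound in (4) was proved in [1] for every method that decreases $f$ as much as the pure Newton step. For this larger class the sharp bound is different.

**Proposition 5.** *Under (5) and (7), if $f(x_{k+1})\le f(x_{k+1}^N)$ then*
$$\|x_{k+1}-x_*\|\le\sqrt{1+2\delta_k+\tfrac23\delta_k^2}\;\frac M{2\mu}\|x_k-x_*\|^2.$$

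Equality is possible for every value of $\delta_k$ (Example 3). So Theorem 3 cannot be deduced from the comparison $f(x_{k+1})\le f(x_{k+1}^N)$ alone.

All methods in this class, including the hybrid and plane search methods of [1], converge quadratically once $\delta_k\le0.62$, whatever the value of $L$. Theorem 3 and Proposition 5 answer Open Problem 2 of [1]: the factor $\sqrt\kappa$ is needed neither for GN nor for the whole class.

### 2.5 Convergence of the Greedy Step Size

Finally, we bound the rate at which $\alpha_k$ tends to $1$. This is Open Problem 3 of [1].

**Proposition 6.** *Under (5) and (7), every GN step size satisfies*
$$|\alpha_k-1|\le\frac M{2\mu}\|x_k-x_*\|.$$

With Theorem 3, this gives $|\alpha_{k+j}-1|\le\delta_k^{2^j}$. The constant $M/(2\mu)$ is again optimal (Example 4).

## 3 Worst-Case Examples

Three of the examples are built from a worst-case function for the pure Newton step in one dimension. Given $r>0$, put $R=Mr^2/(2\mu)$ and define $\phi$ by
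$$\phi(0)=\phi'(0)=0,\qquad\phi''(t)=\mu+M\min\{\max\{t+r,0\},\,r+R\}.$$
It satisfies (5) and (7). Since $\phi'(-r)=-\mu(r+R)$ and $\phi''(-r)=\mu$, the pure Newton step from $-r$ lands at $R$.

**Example 1 (Theorem 3 at every distance).** Let $f(u)=\phi(u_1)+\frac\Lambda2u_2^2$ and $x_0=(-r,\Lambda^{-1/4})$, where $\Lambda\ge\mu$. The line search minimizes
$$\phi\big(-r+\alpha(r+R)\big)+\tfrac12\sqrt\Lambda\,(1-\alpha)^2.$$
The first term is nonnegative and the minimum is at most $\phi(R)$, so $\alpha_0\to1$ as $\Lambda\to\infty$. Hence $\|x_0\|\to r$ and $\|x_1\|\to R$. To keep $\|x_0\|\le r$, apply the construction with any $r'<r$ and let $r'\to r$.

**Example 2 (Theorem 3 for every condition number).** Take $\mu'\in(\mu,L)$ and $M'\in(0,M)$. The cubic $P(u)=(3u_1^2u_2-u_2^3)/6$ has $\|\nabla^2P(u)\|=\|u\|$, so $\|\nabla^3P\|=1$. With the cutoff $\chi$ from Appendix A.1, let
$$f(u)=\tfrac{\mu'}2\|u\|^2+M'\chi(u/c)P(u).$$
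By (9), we can choose $\chi$ so that (7) holds for every $c>0$. Then $\|\nabla^2f-\mu'I\|\le Mc$ everywhere, so (5) and (6) hold for small $c$.

From $x_0=(r,0)$ with $r$ small, the second coordinate of $x_1$ is
$$\alpha_0\,\frac{\mu'}{\mu'^2-M'^2r^2}\,\frac{M'r^2}2.$$
Proposition 6 gives $\alpha_0\to1$ as $r\to0$. Thus $\liminf_{r\to0}\|x_1\|/r^2\ge M'/(2\mu')$, which can be made arbitrarily close to $M/(2\mu)$.

**Example 3 (Proposition 5).** Let $f(u)=\phi(u_1)+\frac\mu2u_2^2$ and $x_0=(-r,0)$. The pure Newton step has value
$$\phi(R)=\tfrac12(\mu+Mr)R^2+\tfrac M6R^3=\tfrac\mu2R^2\big(1+2\delta_0+\tfrac23\delta_0^2\big).$$
The point $x_1=\big(0,\sqrt{2\phi(R)/\mu}\big)$ has the same value and attains the bound.

**Example 4 (Proposition 6).** On $\phi$ itself, GN moves from $-r$ to $0$. Thus $\alpha_0=r/(r+R)$ and $|\alpha_0-1|=\delta_0/(1+\delta_0)$. The ratio of this to $\delta_0$ tends to $1$ as $r\to0$.

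## 4 Open Problems

The constants in both bounds for GN are now exact. The following questions are not settled by our results:

1. Section 2.2: what is the best rate over all step size rules for a fixed $\kappa$? Our iteration counts match only up to a factor $1+O(1/\kappa)$, and the lower bound requires $\kappa>9$.
2. Section 2.2: does (8) extend to step sizes drawn from a continuous distribution?
3. Section 2.3: what is the exact one-step worst case when both $L$ and $\|x_k-x_*\|$ are fixed?

We also do not address Open Problems 4 and 5 of [1], which concern the empirical performance of the hybrid method and separable logistic regression.

## Appendix A Analysis of Greedy Newton

### A.1 Global Convergence of Greedy Newton

Here we prove Proposition 1.

**Upper bound.** We use the following result [2, Theorems 1.2 and 4.2]. Let $F$ be $m$-strongly convex with an $\ell$-Lipschitz gradient. Then one gradient step, with either an exact line search or the step size $2/(m+\ell)$, multiplies $F-\min F$ by at most $\big(\frac{\ell-m}{\ell+m}\big)^2$.

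Let $H=\nabla^2f(x_k)$ and $F(w)=f(x_k+H^{-1/2}w)$. The Hessian of $F$ has eigenvalues in $[1/\kappa,\kappa]$. A gradient step on $F$ from $w=0$ is the step (2) with the same step size. Taking $m=1/\kappa$ and $\ell=\kappa$ proves both upper bounds.

**Prescribing Hessians.** We use a standard logarithmic cutoff. Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. For $\eta\in(0,1]$, let $\chi(u)=\zeta(\eta\ln\|u\|)$, with $\chi(0)=1$.

This function is smooth, equals $1$ near the origin, and vanishes outside the unit ball. It satisfies $\|\nabla^i\chi(u)\|=O(\eta\|u\|^{-i})$ for $i=1,2,3$. For a homogeneous polynomial $P$ of degree $j\in\{2,3\}$, the product rule therefore gives
$$\big\|\nabla^j[\chi(u/c)P(u)]-\chi(u/c)\nabla^jP\big\|\le C_0\,\eta\,\|\nabla^jP\|\tag{9}$$
for all $u$ and all $c>0$, where $C_0$ depends only on $\zeta$.

Fix $\mu<\mu'<L'<L$, and write
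$$\lambda=L'/\mu',\qquad A=\operatorname{diag}(\mu',L'),\qquad q(u)=\tfrac12u^TAu.$$

**Lemma 7.** *Let $X\subset\mathbb R^2\setminus\{0\}$ be finite. For each $x\in X$, let $H_x$ be symmetric with eigenvalues in $[\mu',L']$. Choose radii $c_x>0$ so that the closed balls $B(x,c_x)$ are disjoint and miss the origin. Then there is a $C^\infty$ function $f$ that satisfies (5) and (6), equals $q$ near the origin, and has*
$$f(x)=q(x),\qquad\nabla f(x)=\nabla q(x),\qquad\nabla^2f(x)=H_x\qquad(x\in X).$$
*Its Hessian is $(C/\min_xc_x)$-Lipschitz, where $C$ depends only on $\mu,\mu',L',L$.*

*Proof.* Let
$$f(u)=q(u)+\sum_{x\in X}\chi\Big(\frac{u-x}{c_x}\Big)\,\tfrac12(u-x)^T(H_x-A)(u-x).$$
The interpolation conditions hold because $\chi=1$ near zero. By (9), on each ball $\nabla^2f$ is within $C_0\eta L$ of a convex combination of $A$ and $H_x$. Outside the balls it equals $A$. So (5) and (6) hold once $C_0\eta L\le\min\{\mu'-\mu,L-L'\}$. With $\eta$ fixed, the third derivative of the term at $x$ is $O(1/c_x)$ by scaling. ∎

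The function in the lemma has $x_*=0$ and $f_*=0$.

**Lower bound.** Let $\rho'=(\lambda^2-1)/(\lambda^2+1)$. For a scale $\xi>0$ and $0\le j\le N$, define
$$x_j=\xi\rho'^j\big(1,(-1)^j\lambda^{-3/2}\big).$$
Apply Lemma 7 to these points, with $H_{x_j}=\operatorname{diag}(L',\mu')$ and $c_{x_j}=(1-\rho')\|x_j\|/4$.

At $x_j=(u_1,u_2)$ the Newton direction is $-(u_1/\lambda,\lambda u_2)$. The step size $2\lambda/(\lambda^2+1)$ leads to $\rho'(u_1,-u_2)=x_{j+1}$. This is the greedy step, because
$$\nabla f(x_{j+1})^T(u_1/\lambda,\lambda u_2)=\rho'\mu'(u_1^2/\lambda-\lambda^2u_2^2)=0.$$
Hence GN visits $x_0,\dots,x_N$, and $f(x_j)=\rho'^{2j}f(x_0)$.

Choose $\xi$ so that
$$\|x_N\|=D:=\max\Big\{\frac{4C}{(1-\rho')M},\frac{2\mu}M\Big\}.\tag{10}$$
Then (7) holds. Letting $\mu'\to\mu$ and $L'\to L$ gives $\rho'\to\rho$, which completes the proof. ∎

### A.2 Global Convergence of Newton with Arbitrary Step Sizes

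Here we prove Proposition 2. We first assign a matrix $H(u)$ to every point, so that a suitable norm decreases slowly along the resulting directions for every step size. We then apply Lemma 7.

For $\lambda>9$, let
$$T(\lambda)=\frac{2(\lambda+1)^2}{(\lambda-1)(\lambda-3)^2}.$$
The identity $(\kappa-1)(\kappa-3)^2-(\kappa+1)^2(\kappa-9)=32\kappa$ shows that $T(\kappa)<2/(\kappa-9)$. By continuity, we can choose $\mu'$ and $L'$ in Appendix A.1 so that $\lambda>9$ and $T:=T(\lambda)\le2/(\kappa-9)$. Define $\vartheta\in(0,\pi/4)$ by
$$\tan\vartheta=\frac{2\sqrt\lambda}{\lambda-1},\qquad\text{so that}\qquad\sin\vartheta=\frac{2\sqrt\lambda}{\lambda+1}.$$

**The matrices.** Suppose that nonzero vectors $g,d\in\mathbb R^2$ make an angle of at most $\pi/2-\vartheta$. Then some symmetric matrix with eigenvalues in $[\mu',L']$ maps $d$ to a positive multiple of $g$. Indeed, $\mu'\operatorname{diag}(1,c)$ turns $(\sqrt c,1)$ through an angle with cosine $2\sqrt c/(c+1)$. This angle covers $[0,\pi/2-\vartheta]$ as $c$ ranges over $[1,\lambda]$, and we can conjugate by an orthogonal matrix.

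Let $u\ne0$ lie in the closed first quadrant, and let $\gamma\in[0,\pi/2]$ be the polar angle of $\nabla q(u)$. Set
$$\nu(u)=\min\{\gamma-\vartheta,\vartheta\}\in[-\vartheta,\vartheta],\qquad d(u)=(-\sin\nu(u),\cos\nu(u)).$$
The angle between $d(u)$ and $\nabla q(u)$ is $\pi/2-(\gamma-\nu(u))$, which lies in $[0,\pi/2-\vartheta]$. So we can choose $H(u)$, with eigenvalues in $[\mu',L']$, such that $H(u)^{-1}\nabla q(u)$ is parallel to $d(u)$. Extend $H$ to the remaining nonzero points by reflection in the coordinate axes, and put $H(0)=A$.

**The norm.** Write $\hat u=(u_1,\sqrt\lambda\,u_2)$, so that $q(u)=\frac{\mu'}2\|\hat u\|^2$. Define
$$\ell_\nu(u)=\frac{u_1+u_2\tan\nu}{\sqrt{1+\tan^2\nu/\lambda}},\qquad V(u)=\max_{|\nu|\le\vartheta}|\ell_\nu(u)|.$$
The Cauchy–Schwarz inequality gives $V(u)\le\|\hat u\|$. We claim that
$$V\big(u-\alpha H(u)^{-1}\nabla q(u)\big)\ge(1+T^2)^{-1/2}\,V(u)\qquad\text{for all }\alpha\in\mathbb R.\tag{11}$$

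Since $V$ is invariant under the reflections, we can take $u\neq0$ in the first quadrant. The functional $\ell_{\nu(u)}$ vanishes on $d(u)$, so the left side of (11) is at least $\ell_{\nu(u)}(u)$. Let $\omega(\nu)=\arctan(\tan\nu/\sqrt\lambda)$, with $\omega(\pi/2)=\pi/2$. The polar angle of $\hat u$ is $\omega(\gamma)$, and so
$$\ell_\nu(u)=\|\hat u\|\cos\big(\omega(\gamma)-\omega(\nu)\big).$$

*Case $\gamma\ge2\vartheta$.* For $\nu\in[0,\vartheta]$ we have $|\ell_{-\nu}(u)|\le\ell_\nu(u)$, and $\ell_\nu(u)$ increases with $\nu$. Thus $V(u)=\ell_\vartheta(u)=\ell_{\nu(u)}(u)$, and (11) holds.

*Case $\gamma<2\vartheta$.* Put $t=\tan\gamma$ and $t'=\tan(\gamma-\vartheta)$. Then
$$t-t'=(1+tt')\tan\vartheta,\qquad-1<tt'\le\tan2\vartheta\,\tan\vartheta=\frac{8\lambda}{\lambda^2-6\lambda+1}.$$
The angle $\omega(\gamma)-\omega(\nu(u))$ lies in $(0,\pi)$, and its tangent is
$$\frac{(t-t')/\sqrt\lambda}{1+tt'/\lambda}=\frac2{\lambda-1}\cdot\frac{1+tt'}{1+tt'/\lambda}.$$
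This is positive and increasing in $tt'$, and it equals $T$ at the upper bound for $tt'$. Hence $\ell_{\nu(u)}(u)\ge(1+T^2)^{-1/2}\|\hat u\|$, which proves (11).

Take $x_0=(1,0)$, so that $V(x_0)=\|\hat x_0\|=1$. By (11), every sequence
$$x_{k+1}=x_k-\alpha_kH(x_k)^{-1}\nabla q(x_k)\tag{12}$$
satisfies $q(x_k)\ge(1+T^2)^{-k}q(x_0)$. In particular, it never reaches the origin.

**Part (b).** Let $X$ be the finite set of points that (12) can reach in at most $N$ steps with step sizes in $S$. Apply Lemma 7 with $H_x=H(x)$. On the resulting $f$, the iterations (2) and (12) agree for all these sequences, so (8) holds.

Replacing $f(u)$ by $c^2f(u/c)$ and $x_0$ by $cx_0$ preserves (5), (6) and (8). It divides the Lipschitz constant of the Hessian by $c$, so a large $c$ gives (7).

**Part (a).** Run the rule for $N$ iterations, with $x_*=0$ and $f_*=0$. Answer a query at $u$ with $(q(u),\nabla q(u),H(u))$. Answer a query on a line with the minimizer of $q$ on that line.

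Let $X$ be the finite set of all nonzero iterates, query points and returned minimizers. Apply Lemma 7 with $H_x=H(x)$. The resulting $f$ gives the same answers to the point queries. It also gives the same answers to the line queries, because it is strictly convex and $\nabla f=\nabla q$ at each returned minimizer. So the rule produces the same iterates on $f$, and (8) holds. ∎

### A.3 Quadratic Convergence of Greedy Newton

Here we prove Theorem 3 and Corollary 4. Translate so that $x_*=0$ and $f_*=0$. Write
$$x=x_k,\qquad y=x_{k+1},\qquad z=x_{k+1}^N,\qquad s=y-x,$$
$$r=\|x\|,\qquad R=\|y\|,\qquad\sigma=\|s\|,\qquad g=\nabla f(x),\qquad H=\nabla^2f(x).$$
The greedy step size $\alpha$ is positive, and
$$Hs=-\alpha g,\qquad\nabla f(y)^Ts=0.\tag{13}$$
Let $a=Hx-g$. Expanding $\nabla f(0)=0$ around $x$ gives the classical estimates
$$\|a\|\le\tfrac M2r^2,\qquad z=H^{-1}a,\qquad\|z\|\le\tfrac M{2\mu}r^2.\tag{14}$$

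**Step 1: a bound in terms of the step length.** We first show that
$$R\le\frac M{2\mu}\,r\sigma.\tag{15}$$
Let $w$ be the point of the line through $x$ and $y$ with $w^THs=0$. By (13), $w^Tg=0$. Therefore
$$\mu\|w\|^2\le w^THw=w^THx=w^Ta,$$
and so $\|w\|\le Mr^2/(2\mu)$. Since $y-w$ is parallel to $s$, (13) also gives
$$\mu R^2\le\nabla f(y)^Ty=\nabla f(y)^Tw=(\nabla f(y)-g-Hs)^Tw\le\frac{M\sigma^2}2\cdot\frac{Mr^2}{2\mu}.$$
This is (15). It proves the theorem when $\sigma\le r$. The remaining steps deal with longer steps.

**Step 2: normalizing a counterexample.** Suppose that the theorem fails, so that $R=M'r^2/(2\mu)$ for some $M'>M$. Replace $f(u)$ by $(M'^2/\mu^3)f(\mu u/M')$, and multiply the iterates by $M'/\mu$. This does not change $\alpha$. We may therefore assume that
$$\mu=1,\qquad M<1,\qquad R=r^2/2.$$
Now (14) and (15) give $\|z\|<R$ and $\sigma>r$.

Put $\beta=1-1/\alpha<1$, so that
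$$z=y-\beta s=(1-\beta)y+\beta x.$$
We have $2s^Ty=\sigma^2+R^2-r^2>0$, so $\beta\le0$ would imply $\|z\|\ge R$. Hence $0<\beta<1$.

**Step 3: the Hessian between $0$ and $y$.** Let $v=y/R$ and $\psi(u)=v^T\nabla f(u)$. The gradient $\nabla\psi(u)=\nabla^2f(u)v$ is $M$-Lipschitz. By (5), the function $e(t)=\psi(tv)-t$ is nondecreasing, and $e(0)=0$. Define
$$K=e(R),\qquad\bar K=\frac1R\int_0^Re(t)\,dt,\qquad\Gamma=\frac1R\int_0^R\big[\nabla\psi(tv)-\nabla\psi(0)\big]\,dt.$$
Then $0\le\bar K\le K$, and
$$f(y)=\tfrac12R^2+R\bar K,\qquad\nabla f(y)=R\big(\nabla\psi(0)+\Gamma\big).\tag{16}$$

A nonnegative function $F$ with an $\ell$-Lipschitz gradient satisfies $\|\nabla F\|^2\le2\ell F$, as one sees by taking a gradient step of size $1/\ell$. This is Glaeser's inequality [13]. For $t\in[0,R]$, apply it at $u=0$ to
$$F(u)=\psi(u+tv)-\psi(u)-t.$$
This function is nonnegative by (5), and its gradient is $2$-Lipschitz. Together with the Lipschitz bound on $\nabla\psi$, we get
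$$\|\nabla\psi(tv)-\nabla\psi(0)\|\le\min\big\{t,\,2\sqrt{e(t)}\big\}.\tag{17}$$

We derive two upper bounds on the quantity
$$J=r\|\Gamma\|-K.$$
First, let $c=\min\{R,2\sqrt K\}$. Integrating (17) gives $\|\Gamma\|\le c-c^2/(2R)$, and we have $K\ge c^2/4$. Since $2R=r^2$,
$$J\le rc-\Big(\frac1r+\frac14\Big)c^2\le\frac{r^3}{r+4}.\tag{18}$$
Second, (17) and Jensen's inequality give $\|\Gamma\|^2\le4\bar K\le4K$. Hence
$$J-2\beta\bar K\le r\|\Gamma\|-\frac{1+2\beta}4\|\Gamma\|^2\le\frac{r^2}{1+2\beta}.\tag{19}$$

**Step 4: the Hessian between $0$ and $x$.** Put $m=-v^Tg$ and $p=v^Ta$. We show that, for every $\theta\ge0$,
$$m-\theta(R-p)+\frac\theta{1+\theta}\,r^2<J.\tag{20}$$

Let $h(t)=\psi(tx)$. Then $h(0)=0$, $h(1)=-m$ and $h'(1)=p-m$. The derivative $h'$ is Lipschitz, with $|h''|\le Mr^2<r^2$ almost everywhere. Integration by parts gives
$$p=\int_0^1t\,h''(t)\,dt,\qquad h'(0)+m=-\int_0^1(1-t)\,h''(t)\,dt.$$
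It follows that
$$h'(0)+m+\theta p<r^2\int_0^1|(1+\theta)t-1|\,dt=\frac{1+\theta^2}{2(1+\theta)}\,r^2=(1+\theta)R-\frac\theta{1+\theta}\,r^2.$$

The line search condition in (13) says that $\nabla f(y)^Ty=\nabla f(y)^Tx$. Dividing by $R$ and using (16) gives
$$R+K=h'(0)+x^T\Gamma.$$
So $h'(0)\ge R-J$, and (20) follows.

**Step 5: $\beta$ is not small.** We have $Hy=Hx+Hs=a-(\alpha-1)g$. Therefore
$$R\le v^THy=p+(\alpha-1)m.$$
Take $\theta=1/(\alpha-1)$ in (20). Then $m-\theta(R-p)\ge0$ and $\theta/(1+\theta)=1-\beta$. With (18) we obtain $(1-\beta)r^2<r^3/(r+4)$, which rearranges to
$$\beta r>4(1-\beta).\tag{21}$$

**Step 6: a second choice of $\theta$.** We now prepare to take $\theta=1-\beta$. Let $G=g^Tx$. By (13),
$$y^THy-x^THx=s^TH(x+y)=-\alpha(G-Rm).$$
Since $x^THx=G+a^Tx$, this gives
$$Rm=(1-\beta)(y^THy-a^Tx)+\beta G.$$
We also have $z^THz=a^Tz=(1-\beta)Rp+\beta a^Tx$. Combining the last two identities,
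$$R\big[m+(1-\beta)p\big]=(1-\beta)\,y^THy+z^THz+\beta G-a^Tx.\tag{22}$$

Three terms on the right are bounded directly:
$$y^THy\ge R^2,\qquad a^Tx\le Rr,\qquad z^THz\ge\|z\|^2=(1-\beta)R^2+\beta r^2-\beta(1-\beta)\sigma^2.$$
To bound $G$, apply the trapezoid rule to $f(x)=\int_0^1\nabla f(tx)^Tx\,dt$. The derivative of the integrand is $r^3$-Lipschitz, so $f(x)\le G/2+r^3/12$. Strong convexity and (13) give $f(x)\ge f(y)+\sigma^2/2$. With (16) and $r^3=2Rr$, these imply
$$G\ge R^2+2R\bar K+\sigma^2-\tfrac13Rr.$$

Substituting the four bounds into (22) gives
$$R\big[m+(1-\beta)p\big]\ge(2-\beta)R^2+\beta r^2+\beta^2\sigma^2+2\beta R\bar K-\tfrac43Rr.$$
Divide by $R$, subtract $(1-\beta)R$, and use $\sigma^2>r^2=2R$:
$$m-(1-\beta)(R-p)\ge\tfrac12r^2+2\beta(1+\beta)+2\beta\bar K-\tfrac43r.$$
Now take $\theta=1-\beta$ in (20) and apply (19). The terms in $\bar K$ cancel, leaving
$$\Phi(\beta)\,r^2+2\beta(1+\beta)<\tfrac43r,\qquad\text{where }\ \Phi(\beta)=\frac32-\frac1{2-\beta}-\frac1{1+2\beta}.\tag{23}$$

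**Step 7: the contradiction.** The function $\Phi$ is concave on $[0,1]$, with $\Phi(0)=0$, $\Phi(1/2)=1/3$ and $\Phi(1)=1/6$.

If $\beta\le1/2$, then concavity gives $\Phi(\beta)\ge2\beta/3$, and (21) gives $\beta r>2$. So $\Phi(\beta)r^2>\frac43r$, contradicting (23).

If $\beta\ge1/2$, then $\Phi(\beta)\ge1/(6\beta)$, because the right side is convex and agrees with $\Phi$ at $1/2$ and at $1$. So the left side of (23) is at least
$$\frac{r^2}{6\beta}+3\beta\ge\sqrt2\,r>\tfrac43r.$$
This is again a contradiction, and Theorem 3 is proved. ∎

**Proof of Corollary 4.** Proposition 1 and strong convexity give $\|x_k-x_*\|^2\le2\rho^{2k}\Delta/\mu$. This proves the upper bound, and Theorem 3 proves the last sentence of the corollary.

In the example of Appendix A.1, the constant $D$ in (10) does not depend on $N$. That example has $\delta_j\ge1$ for $j\le N$, and $f(x_0)\le\frac L2D^2\rho'^{-2N}$. Hence
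$$\liminf_{\Delta\to\infty}\frac{N(\Delta)}{\ln\Delta}\ge\frac1{2\ln(1/\rho')}.$$
Letting $\rho'\to\rho$ completes the proof. ∎

### A.4 Local Convergence of "As Fast as Newton" Methods

Here we prove Proposition 5, in the notation of Appendix A.3 before normalization. Let $R_0=Mr^2/(2\mu)$. By (14), $\|z\|\le R_0$ and $z^THz=a^Tz\le\mu R_0^2$. Expanding $f$ around $0$ and using $\nabla^2f(0)\preceq H+MrI$ gives
$$f(z)\le\tfrac12z^THz+\tfrac{Mr}2\|z\|^2+\tfrac M6\|z\|^3\le\tfrac\mu2R_0^2\big(1+2\delta_k+\tfrac23\delta_k^2\big).$$
The result follows from $\frac\mu2\|x_{k+1}\|^2\le f(x_{k+1})\le f(z)$. ∎

### A.5 Convergence of the Greedy Step Size

Here we prove Proposition 6, in the same notation and with $\delta=\delta_k$. Theorem 3 and $\sigma\le r+R$ give
$$\frac{M\sigma}{2\mu}\le\delta+\delta^2.$$
Let $\varphi(t)=f(x+ts/\sigma)$, and let $\ell=\sigma/\alpha$ be the length of the pure Newton step. By (13), $\varphi'(\sigma)=0$ and $\varphi'(0)=-\ell\varphi''(0)$. So (7) implies
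$$|\varphi'(t)-(t-\ell)\varphi''(0)|\le\tfrac M2t^2.$$

If $\alpha\le1$, take $t=\sigma$ to get $\mu(\ell-\sigma)\le M\sigma^2/2$. Thus $1/\alpha\le1+\delta+\delta^2$. Since $(1-\delta)(1+\delta+\delta^2)\le1$, we have $\alpha\ge1-\delta$.

If $\alpha>1$, take $t=\ell$. Strong convexity and $\varphi'(\sigma)=0$ give $\mu(\sigma-\ell)\le-\varphi'(\ell)\le M\ell^2/2$. Thus $\alpha(\alpha-1)\le M\sigma/(2\mu)\le\delta(1+\delta)$, and so $\alpha\le1+\delta$. ∎
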